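# ESTIMATING DENSITIES FROM PAIRWISE INDEPENDENT SAMPLES: THE EXACT WORST-CASE RATE OF CONSTRAINED MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is estimated by maximizing the likelihood over a closed, bounded, convex set of densities in a separable reproducing kernel Hilbert space. We assume that the set contains the true density, and that its radius times the root mean square norm of the score is at most a fixed $\sigma\ge1$. Over all such problems, the worst-case squared Hellinger risk for $\nu$ pairwise independent observations is of exact order $\nu^{-1/3}$, against $\nu^{-1/2}$ for independent ones. Under $k$-wise independence, the order $\nu^{-1/2}$ is recovered if and only if $k$ is at least of order $\sqrt\nu$. A slightly modified convex criterion has risk $O(\nu^{-1/2}\ln\nu)$ under pairwise independence alone.

**Key Words:** constrained maximum likelihood estimation, pairwise independence, $k$-wise independence, Hellinger risk, lower bounds.

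---

The question is how accurately a density $h^0$ can be recovered by maximizing the likelihood of observations $\xi^1,\dots,\xi^\nu$ over a set $S$ that describes what is known about $h^0$. Dong and Wets [9] justified this procedure for bounded convex subsets $S$ of a reproducing kernel Hilbert space: under mild conditions, the estimators almost surely have $h^0$ as a weak cluster point. Their theorem places no restriction on the entropy of $S$. It also asks only that the observations be *piid*, that is, pairwise independent and identically distributed. Rates were left for later work, and it was suggested that other criteria would behave in much the same way as the likelihood.

We determine how far this consistency theorem can be improved. Some normalization is needed before one can speak of a uniform rate, and we use the classical one, a bound on the variance of the score. Let $R_k(\sigma,\nu)$ be the largest squared Hellinger risk of the estimator, over all problems whose *size* (1.2) is at most $\sigma$ and all $k$-wise independent samples.

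One might expect $k$ to play no role. The mean square error of a kernel estimator depends only on the laws of pairs of observations, and so does that of the averaged score. For the constrained maximum likelihood estimator the situation is quite different. Independent samples give a risk $O(\sigma/\sqrt\nu)$, whereas for $\sigma\ge1$ and $\nu\ge3$,
$$R_2(\sigma,\nu)\asymp\min\{1,(\sigma^4/\nu)^{1/3}\}.$$
The number of observations required thus passes from $\sigma^2$ to $\sigma^4$. On each individual problem of finite size the risk is $o(\nu^{-1/3})$, and no faster rate holds for all of them.

No fixed order of independence repairs this. There are absolute constants $c,C>0$ such that, for $1\le\sigma\le c\sqrt\nu$ and $2\le k\le c\sigma\sqrt\nu$,
$$c\min\Big\{1,\ \frac{\sigma}{\sqrt\nu}\Big(\frac{\sigma\sqrt\nu}{k}\Big)^{1/16}\Big\}\ \le\ R_k(\sigma,\nu)\ \le\ C\,\frac{\sigma}{\sqrt\nu}\cdot\frac{\sigma\sqrt\nu}{k}.$$
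The likelihood therefore needs independence of order $\sigma\sqrt\nu$. The fault lies with the criterion: if the logarithm is replaced by a small power, with a suitable correction term, pairwise independence suffices up to a factor $\ln\nu$.

The risk is defined in §1, which also introduces the main example. The upper bounds are in §2 and §3, and §4 discusses earlier work. The lower bounds come in §5 for pairwise independence and in §6 for higher orders. The modified criterion is the subject of §7. An appendix contains the proofs of two lemmas.

## 1. The estimator and its risk

Let $\Xi\subset\mathbb R^d$ be a Borel set, and $(H,|\cdot|)$ a separable Hilbert space of Borel functions on $\Xi$ with reproducing kernel $K$. A *problem* consists of such a space, a closed, bounded, convex set $S\subset H$ of everywhere nonnegative densities, and a true density $h^0\in S$ that is positive on $\Xi$.

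Let $P$ be the law with density $h^0$ and $P^\nu$ the empirical measure. We write $Pf$ for $\int f\,dP$. Every observation has law $P$, and the sample is *$k$-wise independent* if any $k$ or fewer observations are independent. The estimator is
$$\hat h^\nu\in\operatorname{argmin}\{-P^\nu\ln h\mid h\in S\}.\tag{1.1}$$
It exists because $S$ is weakly compact and the criterion is weakly lower semicontinuous. Its loss is measured by
$$D(h)=\int_\Xi\big(\sqrt{h}-\sqrt{h^0}\big)^2d\xi .$$

The gradient of $h\mapsto\ln h(\xi)$ at $h^0$ is the score $K(\xi,\cdot)/h^0(\xi)$. The *size* of the problem is the radius of $S$ times the root mean square norm of the score:
$$\rho\,\Big(\int_\Xi\frac{K(\xi,\xi)}{h^0(\xi)}\,d\xi\Big)^{1/2},\qquad\text{where }\rho=\sup_{h\in S}|h-h^0|.\tag{1.2}$$
For $\sigma\ge1$ and $2\le k\le\nu$, let $R_k(\sigma,\nu)$ be the supremum of $\mathbb E D(\hat h^\nu)$ over all problems of size at most $\sigma$, all $k$-wise independent samples, and all measurable selections in (1.1). The selection is immaterial: our bounds, the lower ones included, apply to every solution of (1.1). The letters $c,C$ stand for positive absolute constants whose values may change.

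Consider a problem of size at most $\sigma$, leaving aside the trivial case $\rho=0$. Set
$$z(\xi)=\rho\,K(\xi,\cdot)/h^0(\xi),\qquad r=|z|,\qquad u_h=h/h^0-1 .$$
For $h\in S$ one has $u_h=\langle v,z\rangle$ with $v=(h-h^0)/\rho$ in the unit ball. With $\varphi(u)=(\sqrt{1+u}-1)^2$,
$$Pr^2\le\sigma^2,\qquad |u_h|\le r,\qquad Pu_h=0,\qquad D(h)=P\varphi(u_h).$$
Since $\ln x\le2(\sqrt x-1)$ and $\varphi(u)=u^2/(1+\sqrt{1+u})^2$, for all $u\ge-1$,
$$\ln(1+u)\le u-\varphi(u),\qquad \frac{u^2}{4+2|u|}\le\varphi(u)\le\frac{u^2}{2+u}\le\min\{u^2,|u|\}.\tag{1.3}$$
Recall also that if $K=\sum_i f_i\otimes f_i$ is a finite sum, then $H$ is the span of the $f_i$, and $|\sum c_if_i|^2\le\sum c_i^2$.

**Example 1.1.** *Norm constraints.* If $K$ is bounded and $1/h^0$ is summable, any constraint $|h|\le\beta$ or $|h-\tilde h|\le\alpha$ makes the size finite; cf. [9, examples 1.4 and 4.3]. For a particular kernel the estimator may of course converge faster than in the worst case.

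**Example 1.2.** *Additive step densities.* Let $n\ge m^2$. Cut $[0,1)$ into $n$ equal intervals, called *strata*. Declare $m^2$ of them *active*, and label these by $(i,j)\in\mathbb Z_m^2$. Cut each active stratum into four quarters, labelled by $(a,b)\in\{-1,1\}^2$.

For $x,y\in\mathbb R^m$, let $u$ be equal to $ax_i+by_j$ on the quarter $(a,b)$ of the stratum $(i,j)$, and to $0$ on the inactive strata. Let $U$ be the space of these functions, with $\|u\|^2=m^{-1}\sum_i(x_i^2+y_i^2)$. On the diagonal, its kernel $K_U$ equals $2m$ on the active strata and $0$ elsewhere. Thus
$$\int u=0,\qquad \int u^2=\frac{m^2}{n}\|u\|^2,\qquad\int K_U(\xi,\xi)\,d\xi=\frac{2m^3}{n}.\tag{1.4}$$
The function $1+u$ is a density exactly when $\max|x_i|+\max|y_j|\le1$. In that case $\sup|u|\le1$ and $\|u\|\le1$.

If the quarters are arranged in a table with rows $(i,a)$ and columns $(j,b)$, then $u$ is just a row effect plus a column effect.

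## 2. Pairwise independence: an upper bound

Pairwise independence will be used only through the following fact. If $F$ takes its values in a separable Hilbert space and $P|F|^2<\infty$, then expanding the square gives
$$\mathbb E\,|(P^\nu-P)F|^2\le\nu^{-1}P|F|^2.\tag{2.1}$$

**Theorem 2.1** (piid rate). *For a problem of size at most $\sigma$, with $\sigma\ge1$, and a piid sample,*
$$\mathbb E D(\hat h^\nu)\le5(\sigma^4/\nu)^{1/3}.$$
*Moreover, if the problem is fixed, $\nu^{1/3}\,\mathbb E D(\hat h^\nu)\to0$.*

**Proof.** Let $u=u_{\hat h^\nu}=\langle v,z\rangle$. Since $P^\nu\ln(1+u)\ge0$ and $Pu=0$, (1.3) yields
$$P^\nu\frac{u^2}{4+2r}\le P^\nu\varphi(u)\le P^\nu u\le|(P^\nu-P)z|.$$
Now $u^2=\langle v\otimes v,z\otimes z\rangle$ in the Hilbert space $H\otimes H$, so
$$V:=P\frac{u^2}{4+2r}\le|(P^\nu-P)z|+\Big|(P^\nu-P)\frac{z\otimes z}{4+2r}\Big|.$$
The last integrand has norm at most $r/2$. By (2.1), $\mathbb EV\le\frac32\sigma/\sqrt\nu$.

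From $\varphi(u)\le|u|^{4/3}$ and Hölder's inequality, for any Borel set $A$,
$$P[\varphi(u)1_A]\le V^{2/3}\big(P[(4+2r)^21_A]\big)^{1/3}.\tag{2.2}$$
With $A=\Xi$ this gives $D(\hat h^\nu)\le(6\sigma V)^{2/3}$. By Jensen's inequality, $\mathbb ED(\hat h^\nu)\le(9\sigma^2/\sqrt\nu)^{2/3}$, and the first assertion follows.

For the second, apply (2.2) with $A=\{r>T\}$. The complement of $A$ contributes at most $(4+2T)V$ to the loss. Hence
$$\limsup_\nu\nu^{1/3}\,\mathbb ED(\hat h^\nu)\le(3\sigma/2)^{2/3}\big(P[(4+2r)^21_{\{r>T\}}]\big)^{1/3},$$
which tends to $0$ as $T\to\infty$. $\square$

## 3. Higher orders of independence: an upper bound

When $k$ is large, one can make use of moments of order $k$. The following lemma is proved in the Appendix.

**Lemma 3.1.** *Let $f:\mathbb R\to\mathbb R$ be of class $C^2$, with $f,f',f''$ bounded, and let $F_v=f(\langle v,z\rangle)$, where $P|z|^2\le\sigma^2$. Suppose the sample is $k$-wise independent, with $k$ even and $4\le k\le\nu$. Then*
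$$\mathbb E\sup_{|v|\le1}\Big[(P^\nu-P)F_v-\tfrac14PF_v^2\Big]\le C_f\Big(\frac{\sigma^2}k+\frac k\nu\Big),$$
*where $C_f$ depends only on $f$.*

**Theorem 3.2.** *For $\sigma\ge1$ and $2\le k\le\nu$,*
$$R_k(\sigma,\nu)\le C\Big(\frac{\sigma^2}{k}+\frac{\sigma}{\sqrt\nu}\Big).$$

**Proof.** Fix $f$ as in the lemma, with $f(u)=u/(2+u)$ for $u\ge-1$. Let $u=u_{\hat h^\nu}$. Because $(\hat h^\nu+h^0)/2$ belongs to $S$,
$$0\le P^\nu\ln\frac{2\hat h^\nu}{\hat h^\nu+h^0}\le P^\nu f(u).$$
Let $\Gamma=P[u^2/(2+u)]$. From $Pu=0$ one obtains $Pf(u)=-\Gamma/2$. Also $Pf(u)^2\le\Gamma$, and $D(\hat h^\nu)\le\Gamma$ by (1.3). Consequently,
$$\tfrac14D(\hat h^\nu)\le(P^\nu-P)f(u)-\tfrac14Pf(u)^2.$$
If $\min\{k,\sigma\sqrt\nu\}\ge4$, apply the lemma with the largest even integer not exceeding this minimum. Otherwise $\sigma^2/k+\sigma/\sqrt\nu\ge1/4$, and it suffices to note that $D\le2$. $\square$

**Remark 3.3.** For $1\le\sigma\le\sqrt\nu$, no estimator improves on the order $\sigma/\sqrt\nu$, even with independent observations. This is the usual hypercube bound.

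Cut $[0,1)$ into $M=\lceil\sigma\sqrt\nu\rceil$ equal intervals, and let $b_\iota$ be $+1$ and $-1$ on the two halves of the $\iota$-th one and $0$ elsewhere. With $\tau^2=\sigma/(64\sqrt\nu)$, let $S$ consist of the densities $1+\tau\sum\theta_\iota b_\iota$, $\theta\in[-1,1]^M$. For $K=\frac1{32}+M\tau^2\sum b_\iota\otimes b_\iota$, the size is at most $\sigma$ whichever element of $S$ is true. Adjacent vertices are at squared Hellinger distance between $\tau^2/M$ and $2\tau^2/M\le1/(32\nu)$. By Assouad's lemma [16, §2.7], every estimator has risk at least $c\tau^2$ at some vertex. $\square$

## 4. Relation to earlier work

The consistency results being sharpened here are theorem 7.12 and corollary 7.13 of Dong and Wets [9]. The examples in §5 and §6 satisfy their hypothesis (a): $H$ has a reproducing kernel, $\sup_{h\in S}h$ is summable, and $h^0\equiv1$ is its own square root. For rates, [9] refers to a manuscript based on large deviations, which we have not seen. Royset and Wets [15] extend the consistency theory to much richer function classes, mainly for independent samples. Homem-de-Mello [11] obtains rates for stochastic programs under dependent sampling, with Latin hypercube and randomized quasi-Monte Carlo designs as the applications. We know of no earlier lower bound for (1.1) that separates pairwise from full independence.

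For independent samples, the Hellinger accuracy of maximum likelihood over convex classes has been studied by van de Geer [17], Patilea [14], and Kim, Kur and Guntuboyina [13]. The ratio $(h-h^0)/(h+h^0)$ in the proof of theorem 3.2 comes from this literature. The case $k=\nu$ of that theorem follows from standard empirical process arguments and isn't claimed as new. Birgé and Massart [7] showed that minimum contrast estimators can be suboptimal when the class is too large. The cause is different here, since under independence the likelihood has the optimal worst-case order.

The random signs in §5 adapt a device of Alon and Nussboim [1], who sample the edges of a graph according to a random bipartition of its vertices. Doron, Murtagh, Vadhan and Zuckerman [10] use that device to bound the independence needed to approximate a graph Laplacian by sampling. Theirs is the closest result we know. It concerns a quadratic form, the loss in the exponent vanishes as $k\to\infty$, and a logarithmic $k$ suffices. For the likelihood, the loss in the exponent doesn't vanish, and $k$ must be of order $\sqrt\nu$.

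The remaining borrowed ingredients are these. In §6 we use the pairwise independence of random affine functions, as in Joffe [12], on an expanding hypergraph, as in Benabbas, Georgiou, Magen and Tulsiani [6]. Lemma 3.1 combines two PAC-Bayesian techniques: Gaussian perturbation of the parameter, cf. Audibert and Catoni [3], and change of measure by Hölder's inequality [5, 2]. The criterion of §7 is a weighted form of the density power divergence of Basu, Harris, Hjort and Jones [4].

## 5. Sharpness: an example

In example 1.2, a piid sample can leave the likelihood almost flat in a random direction, with a small slope that drives the estimator far along that direction.

**Lemma 5.1.** *In example 1.2, let $m=s^2$ with $s$ a positive integer. There are pairwise independent points $\xi^1,\dots,\xi^n$, uniform on $[0,1)$, such that with probability at least $1-1/n$, every maximizer of $\sum_\ell\ln(1+u(\xi^\ell))$ over $\{u\in U\mid1+u\ge0\}$ satisfies*
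$$\int\varphi(u)\ge\frac{m^2}{25\,n}.$$

**Proof.** Partition $\mathbb Z_m$ into three sets with $s$, $(m-s)/2$ and $(m-s)/2$ elements. Let $(\alpha_{ij},\beta_{ij})$ be $(1,1)$, $(1,-1)$ or $(-1,1)$, according to which set contains $i-j$. Then permute the rows and the columns of this array of pairs, independently and uniformly at random. One has
$$\sum_j\alpha_{ij}=s\ \text{ for all }i,\qquad\sum_i\beta_{ij}=s\ \text{ for all }j.\tag{5.1}$$
Let $\varepsilon_i,\varepsilon'_j$ be further independent fair signs. The sample is drawn in one of two ways.

(a) With probability $1/n$, choose one stratum uniformly, and draw all the points independently and uniformly in it.

(b) Otherwise, assign the points to the strata by a uniformly random bijection. The point of an active stratum $(i,j)$ is drawn uniformly in the quarter $(\varepsilon_i\alpha_{ij},\varepsilon'_j\beta_{ij})$. Any other point is drawn uniformly in its stratum.

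Two given points share a stratum with probability $1/n$, so by symmetry their strata are independent and uniform. There remains to check that, given their strata, their positions are independent and uniform. This is clear unless the strata are distinct and both active, say $(i,j)$ and $(i',j')$, with quarters $(a,b)$ and $(a',b')$.

Every nonempty product of the four signs $a,b,a',b'$ contains one of the fair signs exactly once, and so has mean zero, with two exceptions: $aa'$ when $i=i'$, and $bb'$ when $j=j'$. By (5.1), these have mean $(s^2-m)/(m(m-1))=0$. The four signs are therefore independent and fair, and the sample is piid.

Now suppose that (b) occurs. The log-likelihood is
$$\sum_{i,j}\ln(1+\alpha_{ij}\varepsilon_ix_i+\beta_{ij}\varepsilon'_jy_j).$$
At the feasible point $x=\varepsilon/2$, $y=\varepsilon'/2$, it equals $ms\ln2$. On the other hand, by $\ln(1+u)\le u$ and (5.1), it never exceeds
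$$s\sum_i(\varepsilon_ix_i+\varepsilon'_iy_i)\le\sqrt2\,ms\,\|u\|.$$
Every maximizer thus has $\|u\|^2\ge(\ln2)^2/2>6/25$. Since $\sup|u|\le1$, (1.3) gives $\varphi(u)\ge u^2/6$, and (1.4) completes the proof. $\square$

In particular, when $n=m^2$, the likelihood fails to estimate a model with $2m$ parameters from $m^2$ observations.

**Theorem 5.2** (exact piid rate). *For all $\sigma\ge1$ and $\nu\ge3$,*
$$\tfrac1{1300}\min\{1,(\sigma^4/\nu)^{1/3}\}\le R_2(\sigma,\nu)\le5\min\{1,(\sigma^4/\nu)^{1/3}\}.$$

**Proof.** The upper bound follows from theorem 2.1 and $D\le2$.

For the lower bound, let $T=\min\{(\sigma^2\nu/3)^{1/6},\nu^{1/4}\}\ge1$, $s=\lfloor T\rfloor$, $m=s^2$ and $n=\nu$. Let $H$ consist of the functions $\gamma+u$, with $\gamma\in\mathbb R$, $u\in U$ and $|\gamma+u|^2=\nu\gamma^2+\|u\|^2$. Let $S$ be the set of all densities in $H$, and $h^0\equiv1$.

Then $\rho\le1$, and by (1.4) the squared size is at most $(1+2s^6)/\nu\le\sigma^2$. By lemma 5.1, the risk is at least
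$$\frac23\cdot\frac{s^4}{25\nu}\ge\frac{T^4}{600\,\nu}\ge\frac{3^{-2/3}}{600}\min\{1,(\sigma^4/\nu)^{1/3}\}.\qquad\square$$

The problem just used depends on $\nu$. The next theorem shows that the assertion of theorem 2.1 about a fixed problem can't be improved either.

**Theorem 5.3** (a single problem). *Let $\delta_\nu>0$ tend to $0$. There are a problem of size at most $\sqrt3$, with $h^0\equiv1$ on $[0,1)$, and an infinite piid sequence such that, almost surely,*
$$\limsup_{\nu\to\infty}\frac{D(\hat h^\nu)}{\delta_\nu\,\nu^{-1/3}}=\infty .$$

**Proof.** For perfect squares $m_1,m_2,\dots$, set
$$n_j=4^jm_j^3,\qquad\nu_j=n_1+\dots+n_j,\qquad p_j=m_j^2/n_j=4^{-j}/m_j,$$
and $\nu_0=0$. Choose the $m_j$ recursively, so large that $\nu_{j-1}p_j\le2^{-j}$ and $\delta_{\nu_j}\le4^{-j}$. Let $U_j$ be the space of example 1.2 with parameters $(m_j,n_j)$, whose active strata fill $\Xi_j=[2^{-j},2^{-j}+p_j)$. These intervals are disjoint.

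Let $H$ consist of the functions $\gamma+\sum_ju_j$, $u_j\in U_j$, with finite squared norm $\gamma^2+\sum_j2^{-j}\|u_j\|^2$. By (1.4),
$$\int K(\xi,\xi)\,d\xi=1+\sum_j2^{j+1}4^{-j}=3.$$
In particular the elements of $H$ are summable. The set $S$ of all densities in $H$ consists of the functions $1+\sum u_j$ with $1+u_j\ge0$ for each $j$. Hence $\rho\le1$, and (1.1) splits into separate optimization problems for the $u_j$.

Concatenate independent blocks, the $j$-th being the sample of lemma 5.1 for $U_j$. The resulting sequence is piid. By the Borel–Cantelli lemma, almost surely for all large $j$, the first $j-1$ blocks miss $\Xi_j$ and the conclusion of lemma 5.1 holds for block $j$. For such $j$,
$$D(\hat h^{\nu_j})\ge\frac{p_j}{25}=\frac{4^{-2j/3}n_j^{-1/3}}{25}\ge\frac{4^{j/3}}{25}\,\delta_{\nu_j}\nu_j^{-1/3}.\qquad\square$$

## 6. How much independence is needed

For larger $k$, the flat direction and the slope will be produced in different parts of the sample space. Let's begin with the objects that provide the flat direction.

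Let $q$ be a prime and $\mathbb F$ the field with $q$ elements. Write $[m]=\{1,\dots,m\}$, and fix vectors $\eta^1,\dots,\eta^M\in[m]^{\mathbb F}$. Let $X=[M]\times\mathbb F^{\mathbb F}$, and let $W$ be the set of maps $w:\mathbb F\times[m]\to\mathbb F$. For $w\in W$ and $(j,a)\in X$, set
$$g_w(j,a)=\#\{t\in\mathbb F\mid a_t=w(t,\eta^j_t)\}-1.$$
Say that $w$ *misses* a point if $g_w=-1$ there. For the uniform law on $X$, each $g_w$ has mean zero, and each $w$ misses the same proportion $(1-1/q)^q\ge1/4$ of the points.

A *$k$-coupling of length $n$* is a joint law for an element $w\in W$ and $n$ points of $X$, under which the points are uniform and $k$-wise independent. They need not be independent of $w$. Its *defect* $B$ is the number of these points that $w$ misses.

**Proposition 6.1** (from couplings to lower bounds). *There is an absolute constant $\varepsilon\in(0,10^{-5}]$ with the following property. Let $\Lambda=\sigma\sqrt\nu$, and suppose that*
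$$1\le\sigma\le\varepsilon\sqrt\nu,\quad2\le k\le\varepsilon\nu,\quad0<N\le\nu/2,\quad Nq^2m\le\varepsilon^2\Lambda^2,\quad q^2m\le\varepsilon\nu.\tag{6.1}$$
*Suppose also that for every $n\le10N$ there is a $k$-coupling of length $n$ with $\operatorname{Prob}(B>\Lambda/200)\le1/10$. Then $R_k(\sigma,\nu)\ge N/(500\,\nu)$.*

**Proof.** *The problem.* Let $h^0\equiv1$ on $[0,1)$. Cut $\Xi_0=[0,N/\nu)$ into equal intervals labelled by $X$. Functions on $X$ are then regarded as functions on $[0,1)$ that vanish outside $\Xi_0$. Cut $[\frac12,1)$ into equal intervals $I_1,\dots,I_\nu$, and let $b_\iota$ be $+1$ and $-1$ on the two halves of $I_\iota$ and $0$ elsewhere.

A law on $\{-1,1\}^\nu$ has $k$-wise independent fair coordinates when all products of between $1$ and $k$ distinct coordinates have mean zero. By Carathéodory's theorem, there is such a law $\mu$ whose support $\mathcal C$ has at most $\sum_{i=0}^k\binom\nu i\le(e\nu/k)^k$ elements.

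Let $\tau=\sigma/(2\sqrt\nu)$, and let $\theta_{w\iota}$ be signs to be chosen later. Take for $S$ the convex hull of $h^0$ and the densities
$$h_{w,s}=1+\tfrac12g_w+\tau\sum_\iota\theta_{w\iota}s_\iota b_\iota,\qquad(w,s)\in W\times\mathcal C.$$
For $t,y\in\mathbb F$ and $i\in[m]$, define $\psi_{tiy}(j,a)=1_{\{\eta^j_t=i\}}(1_{\{a_t=y\}}-1/q)$. Then $g_w=\sum_{t,i}\psi_{t,i,w(t,i)}$, and $\sum\psi_{tiy}^2=q-1$ on $\Xi_0$. Let $H$ have the kernel
$$K=\frac1\nu+qm\sum_{t,i,y}\psi_{tiy}\otimes\psi_{tiy}+\nu\tau^2\sum_\iota b_\iota\otimes b_\iota .$$
One has $|h_{w,s}-1|^2\le\frac14+1$ and
$$\int K(\xi,\xi)\,d\xi\le\frac1\nu+\frac{Nq^2m}{\nu}+\frac{\sigma^2}8\le\Big(2\varepsilon^2+\frac18\Big)\sigma^2.$$
So the size is at most $\sigma$.

*The sample.* Start from independent uniform points $\zeta^1,\dots,\zeta^\nu$. Let $J=\{\ell\mid\zeta^\ell\in\Xi_0\}$ and $T_\iota=\sum_\ell b_\iota(\zeta^\ell)$. Modify the points in two steps.

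(i) With fresh randomness, draw $w$ and $|J|$ points of $X$ from the coupling of length $|J|$; if $|J|>10N$, draw them all independently. Replace the $\zeta^\ell$, $\ell\in J$, by points drawn independently and uniformly in the corresponding intervals.

(ii) Draw $s$ independently from $\mu$. Whenever $\theta_{w\iota}s_\iota\ne\operatorname{sgn}T_\iota$, with $\operatorname{sgn}0=1$, exchange the two halves of $I_\iota$, together with the points they contain.

The resulting sample $\xi^1,\dots,\xi^\nu$ satisfies
$$\sum_\ell b_\iota(\xi^\ell)=\theta_{w\iota}s_\iota|T_\iota|.\tag{6.2}$$

It is $k$-wise independent and uniform for every choice of $\theta$. Indeed, given $J$, any $k$ points with indices in $J$ are independent and uniform on $\Xi_0$. Condition further on the outcome of (i). Once the $\zeta^\ell$ are fixed, any $k$ of the other points depend on at most $k$ coordinates of $s$. Their law is therefore the same as if $s$ were uniform on $\{-1,1\}^\nu$. In that case the exchanges are decided by fair coins independent of the $\zeta^\ell$, and these points remain independent and uniform outside $\Xi_0$. So, given $J$, any $k$ of the $\xi^\ell$ have the same law as the corresponding $\zeta^\ell$.

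*The likelihood.* Define
$$G=\tau\sum_\iota|T_\iota|,\qquad Z=\max_{w'\in W}\Big|\tfrac12\sum_\ell g_{w'}(\xi^\ell)\Big|,$$
$$G'=\max_{w'\ne w,\ s'\in\mathcal C}\ \tau\Big|\sum_\iota\theta_{w'\iota}s'_\iota\theta_{w\iota}s_\iota|T_\iota|\Big|.$$
At a point of $\Xi_0$, $\ln h_{w,s}$ is $-\ln2$ if $w$ misses the point, and is nonnegative otherwise. Also $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Hence, by (6.2),
$$\sum_\ell\ln h_{w,s}(\xi^\ell)\ge G-\nu\tau^2-B.$$
Write $\hat h^\nu$ as a convex combination of $h^0$ and the $h_{w',s'}$. Let $1-\lambda$ be the total weight of the terms with $w'=w$. From $\ln h\le h-1$ and (6.2),
$$\sum_\ell\ln\hat h^\nu(\xi^\ell)\le Z+(1-\lambda)G+G'.$$
The optimality of $\hat h^\nu$ now implies
$$\lambda G\le Z+G'+\nu\tau^2+B.\tag{6.3}$$

*The estimates.* Choose the $\theta_{w\iota}$ as independent fair signs. By the Cauchy–Schwarz inequality, (2.1) and (6.1),
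$$4\,\mathbb EZ^2\le qm\sum_{t,i,y}\mathbb E\Big(\sum_\ell\psi_{tiy}(\xi^\ell)\Big)^2\le Nq^2m\le\varepsilon^2\Lambda^2 .$$
Given everything but the $\theta_{w'\iota}$ with $w'\ne w$, the sums in $G'$ are Rademacher sums of variance $\sum T_\iota^2$. The expected maximum modulus of $p$ such sums is at most $(2\ln(2p)\sum T_\iota^2)^{1/2}$ [8, §2.5]. Since $\mathbb E\sum T_\iota^2=\nu/2$,
$$\mathbb EG'\le\frac\Lambda2\Big(\frac{\ln(2|W||\mathcal C|)}\nu\Big)^{1/2}\le\frac\Lambda2\big(\varepsilon^2+\varepsilon+\varepsilon\ln(e/\varepsilon)\big)^{1/2}.$$
Here we used $\nu\ge\varepsilon^{-2}$, $\ln|W|=qm\ln q\le\varepsilon\nu$ and $k\le\varepsilon\nu$. Fix $\varepsilon\le10^{-5}$ so small that these bounds give $\mathbb E(Z+G')\le\Lambda/1000$.

Each $I_\iota$ contains exactly one of the $\zeta^\ell$ with probability at least $1/4$, so $\mathbb E\sum|T_\iota|\ge\nu/4$. Moving one $\zeta^\ell$ changes $\sum|T_\iota|$ by at most $2$. By the Efron–Stein inequality [8, §3.2], the variance of this sum is at most $\nu$.

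By the hypothesis on $B$ and the inequalities of Markov and Chebyshev, with probability at least $6/10$ one has simultaneously
$$|J|\le10N,\qquad B\le\Lambda/200,\qquad Z+G'\le\Lambda/100,\qquad G\ge\tau\nu/5=\Lambda/10.$$
Fix a value of $\theta$ for which this event has probability at least $1/2$. Since $\nu\tau^2=\sigma^2/4\le\Lambda/100$, (6.3) gives $\lambda\le1/4$ on the event.

*The loss.* Let $A=\{g_w=-1\}$, a set of length $|A|\ge N/(4\nu)$. Every $g_{w'}$ has integral zero and its negative part has integral $|A|$, so $\int_Ag_{w'}\le|A|$. Thus $\int_A\hat h^\nu\le(\frac12+\lambda)|A|\le\frac34|A|$ on the event, and
$$D(\hat h^\nu)\ge\Big(|A|^{1/2}-\Big(\int_A\hat h^\nu\Big)^{1/2}\Big)^2\ge\Big(1-\frac{\sqrt3}2\Big)^2\frac N{4\nu}\ge\frac N{250\,\nu}.\qquad\square$$

To construct couplings with a small defect, one needs vectors $\eta^j$ that overlap little. They are provided by a standard expansion argument, given in the Appendix.

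**Lemma 6.2.** *Suppose $2kq\le m$ and $16M\sqrt k\le(m/q)^{3/2}$. Then $\eta^1,\dots,\eta^M$ can be chosen with the following property. Every nonempty $J\subset[M]$ with $|J|\le k$ contains an index $j$ for which at most two $t\in\mathbb F$ satisfy $\eta^j_t\in\{\eta^{j'}_t\mid j'\in J,\ j'\ne j\}$.*

**Theorem 6.3** ($k$-wise independence). *There is an absolute constant $c>0$ such that, for $1\le\sigma\le c\sqrt\nu$ and $2\le k\le c\sigma\sqrt\nu$,*
$$R_k(\sigma,\nu)\ge c\min\Big\{1,\ \frac\sigma{\sqrt\nu}\Big(\frac{\sigma\sqrt\nu}k\Big)^{1/16}\Big\}.$$

**Proof.** With $\varepsilon$ and $\Lambda$ as in proposition 6.1, let
$$Q=\min\{\sqrt\nu/\sigma,\ (10^{-6}\varepsilon\Lambda/k)^{1/16}\}.$$
If $c$ is small enough, $Q\ge2$ and the first two conditions in (6.1) hold. By Bertrand's postulate there is a prime $q\in[Q/2,Q]$. Set
$$N=\varepsilon q\Lambda,\qquad m=\lfloor\varepsilon\Lambda/q^3\rfloor,\qquad M=\lceil10Nq\rceil.$$
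The other conditions in (6.1) follow from these definitions and $q\Lambda\le\nu$.

Since $\varepsilon\Lambda\ge10^6kq^{16}$, one has $m\ge\varepsilon\Lambda/(2q^3)\ge2kq$, $M\le20\varepsilon\Lambda q^2$, and
$$(16M\sqrt k)^2\le102400\,k(\varepsilon\Lambda)^2q^4\le\frac{(\varepsilon\Lambda)^3}{8q^{12}}\le(m/q)^3.$$
So the $\eta^j$ can be taken from lemma 6.2.

Let $w\in W$ and $\alpha_j,\beta_j\in\mathbb F$, $j\in[M]$, be independent and uniform. Define $a^j\in\mathbb F^{\mathbb F}$ by
$$a^j_t=w(t,\eta^j_t)+\alpha_j+\beta_jt.\tag{6.4}$$
The vectors $a^j$ are uniform and $k$-wise independent. To see this, it suffices to show that $\sum_{j\in J}\sum_t\gamma^j_ta^j_t$ is uniform on $\mathbb F$ whenever $1\le|J|\le k$ and all the $\gamma^j\in\mathbb F^{\mathbb F}$ are nonzero. That is so if some $\alpha_j$ or $\beta_j$ has a nonzero coefficient in this sum. Otherwise $\sum_t\gamma^j_t=\sum_tt\gamma^j_t=0$ for each $j\in J$, which forces each $\gamma^j$ to have at least three nonzero entries. For the index $j$ given by lemma 6.2, one of these entries multiplies a variable $w(t,\eta^j_t)$ that occurs nowhere else in the sum. The sum is again uniform.

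Now draw $n$ independent uniform points of $X$, independently of the above. Call a point *isolated* if no other point has the same first coordinate. Replace every isolated point $(j,a)$ by $(j,a^j)$. Given all the first coordinates, any $k$ second coordinates are still independent and uniform, so this is a $k$-coupling.

If $\beta_j\ne0$, the equation $\alpha_j+\beta_jt=0$ has a solution, and $w$ doesn't miss $(j,a^j)$. Hence, for $n\le10N$,
$$\mathbb EB\le\frac{n^2}M+\frac nq\le\frac{20N}q=20\varepsilon\Lambda\le\frac\Lambda{2000}.$$
By Markov's inequality, proposition 6.1 applies. It yields $R_k(\sigma,\nu)\ge\varepsilon Q\sigma/(1000\sqrt\nu)$, which is the assertion. $\square$

**Corollary 6.4** (the threshold). *Fix $\sigma\ge1$, and let $2\le k_\nu\le\nu$. Then $R_{k_\nu}(\sigma,\nu)=O(\nu^{-1/2})$ if and only if $\liminf_\nu k_\nu/\sqrt\nu>0$. For every fixed $k\ge2$,*
$$\liminf_{\nu\to\infty}\nu^{15/32}R_k(\sigma,\nu)>0.$$

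**Proof.** Sufficiency is theorem 3.2. The other assertions follow from theorem 6.3. $\square$

The same proposition shows that passing from $k=2$ to $k=3$ doesn't change the order of the risk.

**Theorem 6.5** (three-wise independence). *There are absolute constants $c>0$ and $\nu_0$ such that $R_3(\sigma,\nu)\ge c\min\{1,(\sigma^4/\nu)^{1/3}\}$ for all $\sigma\ge1$ and $\nu\ge\nu_0$.*

**Proof.** Since $R_3$ is nondecreasing in $\sigma$, one may assume that $\sigma\le\nu^{1/4}$. Take $q=2$, $m=\lfloor(\varepsilon\Lambda)^{2/3}\rfloor$, $M=m^2$ and $N=M/200$. Then (6.1) holds for large $\nu$. Let the $\eta^j$ enumerate $[m]^2$, viewed as the edges of a complete bipartite graph.

Define $a^j$ by (6.4), but now with all $\beta_j=1$, so that $w$ never misses $(j,a^j)$. These vectors are uniform and three-wise independent. Indeed, a linear combination as in the preceding proof is uniform if it involves some $\alpha_j$. If it doesn't, all the $\gamma^j$ equal $(1,1)$. A nonempty set of at most three edges of a bipartite graph has a vertex of degree one, so some value of $w$ then occurs exactly once.

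For $2\le n\le10N$, partition the $n$ indices at random, as follows:

- with probability $M^{-2}$, use a single block;
- with probability $\pi$, use a uniformly random matching with $\lfloor n/2\rfloor$ pairs;
- otherwise, use singletons.

Here $\pi$ is defined by $\pi\lfloor n/2\rfloor/\binom n2=M^{-1}-M^{-2}$, so $\pi\le n/M\le1/20$. Give the blocks distinct labels in $[M]$, uniformly at random. Two indices then have the same label with probability $M^{-1}$, and three with probability $M^{-2}$. The labels are therefore uniform and three-wise independent. For $n=1$, just take a uniform label.

Use these labels as first coordinates. Give an isolated point with label $j$ the second coordinate $a^j$, and give the other points independent uniform second coordinates. This is a $3$-coupling, and $\operatorname{Prob}(B>0)\le\pi+M^{-2}\le1/10$ for large $\nu$. By proposition 6.1, $R_3(\sigma,\nu)\ge c\Lambda^{4/3}/\nu=c(\sigma^4/\nu)^{1/3}$. $\square$

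## 7. Another criterion

The samples constructed above do contain enough information about $h^0$. Let $\bar h=\sup_{h\in S}h$. This function is measurable because $S$ is separable, and $h^0\le\bar h\le(1+r)h^0$. For $0<\delta\le1$, consider the criterion
$$L_\delta(\xi,h)=\frac1{1+\delta}\int_\Xi h\,\Big(\frac h{\bar h}\Big)^\delta-\frac1\delta\Big(\frac{h(\xi)}{\bar h(\xi)}\Big)^\delta .$$
It is convex and lower semicontinuous in $h\in S$, so its empirical mean attains its minimum on $S$. It depends only on $S$ and $\delta$. As $\delta\downarrow0$, $L_\delta+1/\delta$ tends to $-\ln h(\xi)$ plus a term that doesn't involve $h$.

**Theorem 7.1.** *Consider a problem of size at most $\sigma$ and a piid sample of $\nu\ge2$ observations. Let $\delta=1/\ln(1+\nu)$, and let $\tilde h^\nu$ minimize $P^\nu L_\delta(\cdot,h)$ over $S$. Then*
$$\mathbb ED(\tilde h^\nu)\le e\big(1+\ln(1+\nu)\big)\frac\sigma{\sqrt\nu}+\frac{\sigma^2}\nu .$$

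**Proof.** Let $\omega=(h^0/\bar h)^\delta\le1$, $u=u_{\tilde h^\nu}$ and $t=1+u$. Comparing $\tilde h^\nu$ with $h^0$, and using $t^\delta-1\le\delta u$, one obtains
$$P\Big[\omega\,\frac{t^{1+\delta}-1}{1+\delta}\Big]\le P^\nu\Big[\omega\,\frac{t^\delta-1}\delta\Big]\le P^\nu[\omega u].$$
From $t^\delta\ge1+\delta\ln t$ and $t\ln t\ge2t-2\sqrt t$,
$$\frac{t^{1+\delta}-1}{1+\delta}-u\ge\frac\delta{1+\delta}(t\ln t-t+1)\ge\frac\delta{1+\delta}\,\varphi(u).$$
Subtracting $P[\omega u]$ in the first display thus gives
$$P[\omega\varphi(u)]\le(1+1/\delta)\,|(P^\nu-P)(\omega z)|.$$
By (2.1), the right-hand side has expectation at most $(1+1/\delta)\sigma/\sqrt\nu$.

Where $r\le\nu$, one has $\omega\ge(1+\nu)^{-\delta}=1/e$. Where $r>\nu$, one has $\varphi(u)\le r\le r^2/\nu$. Hence $D(\tilde h^\nu)\le eP[\omega\varphi(u)]+\sigma^2/\nu$. $\square$

For the sample of lemma 5.1 with $\nu=m^2$, this estimator has risk $O(m^{-1/2}\ln m)$, whereas the loss of (1.1) is at least $1/25$ with probability tending to one.

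Two questions are not settled here. For fixed $\sigma$ and fixed $k\ge4$, we only know that $R_k(\sigma,\nu)$ lies between multiples of $\nu^{-15/32}$ and $\nu^{-1/3}$. We also don't know whether some estimator avoids the logarithm in theorem 7.1.

## A. Appendix

**Proof of lemma 3.1.** Constants in this proof may depend on $f$. Let $\Phi(v)$ be the expression in brackets. Both $f$ and $f^2$ are lipschitzian, so replacing $z$ by a finite dimensional projection $\Pi z$ changes $\mathbb E\sup\Phi$ by at most $CP|z-\Pi z|$. This can be made arbitrarily small. We may therefore assume that $z$ takes its values in a Euclidean space.

Let $\gamma$ be the centered Gaussian law on that space with covariance $I/k$. For fixed $\xi$, the variable $\langle y,z(\xi)\rangle$ has mean $0$ and variance $|z(\xi)|^2/k$ under $\gamma(dy)$. Since $f$ and $f^2$ have bounded second derivatives, Taylor's formula gives
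$$\Phi(v)\le\int\Phi(v+y)\,\gamma(dy)+\frac Ck(P^\nu+P)|z|^2.\tag{A.1}$$
Set
$$\Psi(y)=\frac{\big((P^\nu-P)F_y\big)^2}{PF_y^2+k/\nu}.$$
The inequality $x-b/4\le x^2/b$, valid for $b>0$, shows that $\Phi\le\Psi+k/(4\nu)$.

Because $k$ is even, $\mathbb E|(P^\nu-P)F_y|^k$ expands into terms that involve at most $k$ observations. It thus has the same value as for an independent sample. The moment form of Bernstein's inequality for bounded variables [8, theorems 2.3 and 2.10] gives
$$\big(\mathbb E|(P^\nu-P)F_y|^k\big)^{1/k}\le C\Big(\sqrt{kPF_y^2/\nu}+k/\nu\Big).$$
Consequently, $\mathbb E\Psi(y)^{k/2}\le(Ck/\nu)^{k/2}$ for every $y$.

The translate of $\gamma$ by $v$ has density $\exp(k\langle y,v\rangle-k|v|^2/2)$ with respect to $\gamma$. The norm of this density in $\mathcal L^{k/(k-2)}(\gamma)$ is $\exp(k|v|^2/(k-2))$, which is at most $e^2$ when $|v|\le1$. By Hölder's inequality,
$$\sup_{|v|\le1}\int\Psi(v+y)\,\gamma(dy)\le e^2\Big(\int\Psi^{k/2}d\gamma\Big)^{2/k}.$$
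By Jensen's inequality and Fubini's theorem, the right-hand side has expectation at most $Ck/\nu$. The last term in (A.1) has expectation at most $C\sigma^2/k$. $\square$

**Proof of lemma 6.2.** Choose all the $\eta^j_t$ independently and uniformly in $[m]$. Sets with one element have the required property, so fix $J$ with $|J|=i$, $2\le i\le k$.

Call $(j,t)\in J\times\mathbb F$ a *repeat* if $\eta^j_t=\eta^{j'}_t$ for some $j'<j$ in $J$. If the property fails for $J$, at least $3i$ pairs $(j,t)$ share their value with another pair $(j',t)$, $j'\in J$. At least half of these are repeats, so there are at least $p=\lceil3i/2\rceil$ repeats.

Given the preceding entries, a pair is a repeat with probability at most $i/m$. Since $2iq\le m$, the property fails for $J$ with probability at most
$$\binom{iq}{p}\Big(\frac im\Big)^p\le\Big(\frac{ei^2q}{pm}\Big)^p\le\Big(\frac{2iq}m\Big)^{3i/2}.$$
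There are at most $(eM/i)^i$ such sets $J$. The total probability of failure is therefore at most
$$\sum_{i=2}^k\Big(2^{3/2}e\,M\sqrt i\,(q/m)^{3/2}\Big)^i\le\sum_{i\ge2}2^{-i}<1.\qquad\square$$
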